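# Anisotropy Removes the Oversampling of PhaseLift: Tight Sample Complexity for Every Gaussian Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

PhaseLift recovers a vector $w_\star\in\mathbb R^d$ from quadratic measurements by trace minimization. It coincides with the minimum-norm interpolating two-layer network with quadratic activation. For Gaussian inputs it is known to succeed from $Cd$ samples, although $d+1$ samples already identify the signal. We determine the excess $n-d$, up to universal constants, for every input covariance $Q$ and every signal. The sample complexity is $d+\Theta(k_\star)$, where $k_\star$ solves
$$k=\operatorname{Tr}\Big[Q\big(Q+\tau\sqrt{k/d}\,I\big)^{-1}\Big],\qquad \tau^2=\frac{w_\star^\top Qw_\star}{w_\star^\top Q^{-1}w_\star}.$$
This gives a necessary and sufficient condition for PhaseLift to reach the information-theoretic limit $n=(1+o(1))d$. For eigenvalues $j^{-\beta}$ and a flat signal, the limit is reached exactly when $\beta\ge1$. For $\beta>1$, the excess has order $d^{(\beta+2)/(2\beta+1)}$.

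## 1 Introduction

Phase retrieval asks for a vector $w_\star\in\mathbb R^d$ given labels $y_i=(x_i^\top w_\star)^2$. Fewer than $d$ samples leave a continuum of consistent vectors, while $d+1$ generic samples determine $w_\star$ up to sign. The standard convex method is PhaseLift (Candès et al., 2013), which returns the positive semidefinite matrix of least trace that fits the labels. The same program describes an overparameterized quadratic network trained to optimality with vanishing weight decay.

How many samples beyond $d$ does this estimator need? The existing answers are of three kinds.

First, there are order-wise guarantees. Candès and Li (2014) show that $w_\star w_\star^\top$ is the only feasible matrix once $n\ge Cd$; see also Demanet and Hand (2014). This property is invariant under linear changes of variables. It therefore holds for every covariance, but it cannot distinguish one covariance from another.

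Second, there are precise analyses for isotropic inputs. Abbasi et al. (2019) report a threshold of $3d$ for PhaseLift, and Sarao Mannelli et al. (2020) report $2d$ for uniqueness of the interpolator. We use neither constant. Erba et al. (2025) treat teachers of width proportional to $d$.

Finally, other algorithms come closer to $d$. Approximate message passing needs about $1.13d$ isotropic samples (Barbier et al., 2019). Lattice reduction needs $d+1$, with guarantees only under exponentially small noise (Song et al., 2021). Closest to our conclusions, Ma et al. (2024) show that uneven sensing spectra help expectation propagation in phase retrieval.

To our knowledge, it has remained open how the sample complexity of PhaseLift depends on the covariance, and whether it can be $(1+o(1))d$ for a generic signal under any Gaussian design. We answer both questions.

### 1.1 Contributions

- **Matching bounds for every instance.** PhaseLift succeeds with $d+Ck_\star$ samples and fails with $d+ck_\star$ (Theorems 4.1 and 4.2). The constants are universal. We assume nothing about the spectrum, the condition number or the direction of the signal.
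- **A criterion for optimality.** The threshold is $(1+o(1))d$ if and only if the effective dimension of $Q$ at level $\tau$ is $o(d)$. We compute the excess for power-law and spiked covariances.
- **Stability and the role of weight decay.** Recovery tolerates inverse-polynomial noise, with a constant independent of $Q$. Without the trace objective, uniqueness requires $(1+c)d$ samples for every covariance.

### 1.2 Other Related Work

**Phase retrieval with correlated inputs.** Maillard et al. (2020) derive Bayes-optimal and message-passing thresholds for correlated sensing matrices. Zhang et al. (2023) analyze spectral estimators under general Gaussian designs. Braun et al. (2026) study population gradient flow for a single neuron under power-law data. These works do not treat the semidefinite relaxation.

**Minimum-norm interpolation.** In linear regression, ridge and minimum-norm estimators are governed by effective dimensions of the covariance (Caponnetto and De Vito, 2007; Bartlett et al., 2020). Our $k_\star$ is an effective dimension of this type. The level at which it is evaluated comes from the labels closest to zero, an effect specific to the nonlinear model.

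### 1.3 Notations

The symbols $c,C$ are positive universal constants that may change between lines, and $\lesssim$, $\gtrsim$, $\asymp$ hide such constants. We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_E$ for the orthogonal projection onto a subspace $E$. Products and quotients of vectors are entrywise, and $a_-=\max(-a,0)$.

## 2 Statistical Framework

**Data generation.** Fix $w_\star\ne0$ and $Q\succ0$ with eigenvalues $q_1\ge\dots\ge q_d$. We observe independent inputs $x_1,\dots,x_n\sim\mathcal N(0,Q)$ and labels $y_i=(x_i^\top w_\star)^2$.

**Estimator.** PhaseLift is the program
$$\min_{M\succeq0}\ \operatorname{Tr}M\quad\text{subject to}\quad x_i^\top Mx_i=y_i\ \ (i\le n).\tag{1}$$
It *succeeds* if $M_\star=w_\star w_\star^\top$ is the unique minimizer, and *fails* if $M_\star$ is not a minimizer. Adding samples preserves success, and removing samples preserves failure.

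**Remark 2.1.** The network $f_W(x)=\sum_{j\le m}(w_j^\top x)^2$ equals $x^\top Mx$ with $M=WW^\top$, and $\|W\|_F^2=\operatorname{Tr}M$. For $m\ge d$, success therefore means that every minimum-norm interpolating network computes the teacher function.

**Critical dimension.** Define
$$\mathrm{df}(t)=\sum_{j=1}^d\frac{q_j}{q_j+t},\qquad \tau=\Big(\frac{w_\star^\top Qw_\star}{w_\star^\top Q^{-1}w_\star}\Big)^{1/2},\qquad D(k)=\mathrm{df}\big(\tau\sqrt{k/d}\big).$$
The function $D$ is continuous and strictly decreasing, with $D(0)=d$. We let $k_\star\in(0,d)$ be the unique solution of $D(k)=k$.

## 3 Reduction to a Dual Certificate

We first move the covariance into the objective, then state the optimality conditions. Proofs are in Appendix A.

### 3.1 Whitened Coordinates

**Lemma 3.1.** *Program (1) is equivalent to*
$$\min_{M\succeq0}\ \langle A,M\rangle\quad\text{subject to}\quad x_i^\top Mx_i=z_i^2\ \ (i\le n),\tag{2}$$
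*with target $e_1e_1^\top$. Here the $x_i$ are the rows of $X=[z,G]$, where $0<z_1\le\dots\le z_n$ are the ordered absolute values of $n$ independent standard Gaussians and $G\in\mathbb R^{n\times(d-1)}$ is an independent standard Gaussian matrix. The matrix $A\succ0$ is deterministic and satisfies*
$$\|Ae_1\|=1,\qquad \operatorname{Tr}\big(I+\sqrt{k/d}\,A\big)^{-1}=D(k).$$

All proofs use these coordinates.

### 3.2 Optimality Conditions

For $\chi\ge0$ and $\lambda\in\mathbb R^n$, put $\Lambda=\operatorname{diag}(\lambda)$ and $Y=\chi A+X^\top\Lambda X$. With $\xi=\lambda z$, the equation $Ye_1=0$ reads
$$X^\top\xi=-\chi Ae_1.\tag{3}$$

**Lemma 3.2.**

1. *If some such $Y$ satisfies $Ye_1=0$ and is positive definite on $e_1^\perp$, then PhaseLift succeeds.*
2. *If PhaseLift does not fail, there is $(\chi,\lambda)\neq0$ with $\chi\ge0$, $Y\succeq0$ and $Ye_1=0$.*

## 4 Main Results

We state the general bounds, evaluate them on two families of covariances, and then compare with unregularized interpolation.

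### 4.1 Sample Complexity of PhaseLift

There are universal constants $C_1,c_1>0$ such that the following hold for all $d$, $Q$ and $w_\star$.

**Theorem 4.1 (Recovery).** *If $n=d+k$ with $k\ge C_1k_\star$, then PhaseLift succeeds with probability at least $1-Ce^{-c\sqrt k}$.*

**Theorem 4.2 (Failure).** *If $n\le d+c_1k_\star$, then PhaseLift fails with probability at least $1-Ce^{-c\sqrt{k_\star}}$. If $n<d$, it fails almost surely.*

When $k_\star=o(d)$, the theorems give a sharp threshold at $n/d=1$ and the order of its second term. This regime has a simple description.

**Corollary 4.3 (Criterion for optimality).** *Consider a sequence of instances with $d\to\infty$, and fix $\varepsilon>0$.*

1. *If $\mathrm{df}(\tau)=o(d)$ and $n\ge(1+\varepsilon)d$, PhaseLift succeeds with probability $1-o(1)$.*
2. *If $\mathrm{df}(\tau)\ge\varepsilon d$ and $n\le(1+c_1\varepsilon)d$, PhaseLift fails with probability $1-o(1)$.*

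Recovery near the information-theoretic limit is also stable.

**Proposition 4.4 (Noise).** *Let $n=d+k$ with $C_1k_\star\le k\le d$. With probability at least $1-Ce^{-c\sqrt k}$, the following holds for all $\sigma\ge0$ and all $\tilde y$ with $\|\tilde y-y\|\le\sigma$. Every trace minimizer $\hat M\succeq0$ subject to $\|(x_i^\top Mx_i-\tilde y_i)_i\|\le\sigma$ satisfies*
$$\|Q^{1/2}(\hat M-M_\star)Q^{1/2}\|_F\le C(d/k)^{5/2}\sigma.$$

### 4.2 Power-law and Spiked Covariances

In the next two statements, implicit constants may depend on the fixed parameters $\beta,a,\rho$.

**Corollary 4.5 (Power laws).** *Let $Q=\operatorname{diag}(j^{-\beta})$ and $w_{\star,j}^2\asymp j^{-a}$, with $\beta,a\ge0$.*

| Regime | Excess $k_\star$ |
|---|---|
| $\beta<1,\ a=0$ | $\Theta(d)$ |
| $\beta=1,\ a=0$ | $o(d)$ |
| $\beta>1,\ a<\beta+1$ | $\Theta\big(d^{(\beta+2-a)/(2\beta+1)}\big)$ |
| $\beta>1,\ a>\beta+1$ | $\Theta\big(d^{1/(2\beta+1)}\big)$ |

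A uniformly random signal has, in probability, the same order of $\tau$ as the flat case $a=0$. For $\beta=2$, such a signal requires $d+\Theta(d^{4/5})$ samples.

**Corollary 4.6 (One spike).** *Let $Q=I+\theta vv^\top$ with $1\le\theta\le d$ and $\|v\|=\|w_\star\|=1$. Put $\rho=\langle v,w_\star\rangle^2$. Then*
$$k_\star\asymp\begin{cases}d&\rho=0,\\ d\,\theta^{-1/3}&0<\rho<1,\\ d\,\theta^{-2/3}&\rho=1.\end{cases}$$

### 4.3 Comparison with Unregularized Interpolation

**Corollary 4.7.** *For every $Q$ and $w_\star$, if $n\le(1+c_1/2)d$, then with probability at least $1-Ce^{-c\sqrt d}$ some positive semidefinite matrix other than $M_\star$ fits all the labels.*

The gain in Corollary 4.3 thus needs both anisotropy and regularization. It is also lost if the inputs are whitened by $Q^{-1/2}$ before the trace is minimized.

## 5 Proof Outline

Let $n=d+k$. The solutions of (3) lie in a random subspace of dimension about $k$. The entries of $\xi$ have typical size at least $\chi/\sqrt{dk}$, and only about $k$ of them can be chosen freely. Since $\lambda_i=\xi_i/z_i$ and $z_j\approx j/d$, the multipliers are largest on the smallest labels. Both theorems come from the $\Theta(k)$ smallest labels.

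### 5.1 Stage I: curvature from the smallest labels

We set $\lambda_i=1$ on the $\ell$ smallest labels. This adds about $\ell I$ to $Y$ on the leading eigenspace of $Q$, and $\chi A$ controls the other directions. Because these labels are small, they disturb (3) by only $\ell^{3/2}/\sqrt d$. Taking $\chi$ of the same size gives
$$Y\gtrsim\ell\big(I+\sqrt{\ell/d}\,A\big)\quad\text{on }e_1^\perp,$$
provided $\ell\ge CD(\ell)$. This is the origin of the equation for $k_\star$.

### 5.2 Stage II: cancelling the residual

We restore (3) using all labels except the $k/2$ smallest. A residual $r$ can be cancelled at a cost of $\|r\|\sqrt{d/k}$ in curvature. This equals $O(\ell\sqrt{\ell/k})$, which is affordable when $\ell$ is a small multiple of $k$.

Two points need care. The least-squares correction has a few large entries, which would cost a logarithmic factor, so we select a bounded correction using Gordon's inequality. The correction also depends on the data. However, it depends on all but two columns of $X$ only through their left kernel. Conditionally on that kernel, a Haar rotation remains, and this gives the required concentration.

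### 5.3 The obstruction below the threshold

Every solution of (3) has a substantial negative part on the $Ck$ smallest labels. For each of these samples we build a test vector that is orthogonal to the other small-label inputs. If $k_\star\gg k$, these vectors can be chosen short and cheap for $A$. One of them then gives $v^\top Yv<0$, so no certificate exists.

## 6 Discussion and Future Work

One effective dimension determines how far PhaseLift is from the information-theoretic limit, and the signal enters only through the scalar $\tau$. We do not identify the constant in front of $k_\star$. In particular, when $k_\star\asymp d$ we show only that the threshold lies between $(1+c)d$ and $Cd$.

Complex signals and teachers with several neurons are natural next cases. Their labels are less often close to zero, so we expect a different fixed-point equation.

---

# Appendix

Appendix A proves the reduction, and Appendix B collects probabilistic tools. Appendix C proves Theorem 4.1 and Proposition 4.4, Appendix D proves Theorem 4.2, and Appendix E proves the corollaries.

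In Appendices C and D, "w.h.p." means with probability at least $1-Ce^{-c\sqrt k}$. We may assume there that $k$ exceeds any fixed constant, since the probability bounds are otherwise vacuous.

## A Derivation of the Certificate Conditions

**Proof of Lemma 3.1.** Substitute
$$x_i\mapsto Q^{-1/2}x_i,\qquad M\mapsto \frac{Q^{1/2}MQ^{1/2}}{w_\star^\top Qw_\star}.$$
The target becomes $\bar w\bar w^\top$ with $\bar w=Q^{1/2}w_\star/\|Q^{1/2}w_\star\|$. The objective becomes a positive multiple of $\langle A,M\rangle$ with $A=\tau Q^{-1}$. The definition of $\tau$ gives $\|A\bar w\|=1$, and the trace identity holds because $A$ has eigenvalues $\tau/q_j$.

Rotate $\bar w$ to $e_1$. Finally, flip the sign of each $x_i$ so that its first coordinate is positive, and sort by that coordinate. These two operations change neither the program nor the law of the other coordinates. ∎

**Proof of Lemma 3.2.** (1) Let $M$ be feasible with $\langle A,M\rangle\le A_{11}$. Then
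$$\langle Y,M\rangle=\langle Y,M-e_1e_1^\top\rangle=\chi(\langle A,M\rangle-A_{11})\le0.$$
Since $Y\succeq0$ has kernel $\operatorname{span}(e_1)$, the matrix $M$ is a multiple of $e_1e_1^\top$. Feasibility makes the multiple one.

(2) The set $\{(\langle A,M\rangle+t,(x_i^\top Mx_i)_i):M\succeq0,\ t\ge0\}$ is convex. If $e_1e_1^\top$ is a minimizer, then $(A_{11},z^2)$ belongs to this set but not to its interior. A supporting hyperplane gives $(\chi,\lambda)\ne0$ with $\chi\ge0$ and $\langle Y,M\rangle\ge Y_{11}$ for all $M\succeq0$. Hence $Y\succeq0$ and $Y_{11}=0$, so $Ye_1=0$. ∎

## B Probabilistic Tools

**Lemma B.1 (Small labels).** *Let $1\le s\le n/2$. With probability at least $1-Ce^{-cs}$,*
$$\|z\|\le2\sqrt n,\qquad z_s\le Cs/n,\qquad z_j\ge cj/n\ \text{ for all }j\ge s.$$
*On this event $\|(1/z_j)_{j>s}\|\lesssim n/\sqrt s$. For an independent standard Gaussian vector $\gamma$, we also have $\|(\gamma_j^2/z_j)_{j>s}\|\lesssim n/\sqrt s$ with conditional probability at least $1-e^{-c\sqrt s}$.*

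*Proof.* The first two bounds are Chernoff bounds. The half-normal density is at most one, so
$$\mathbb P(z_j<cj/n)\le\binom nj(cj/n)^j\le(ec)^j.$$
Summing over $j\ge s$ gives the third, and then $\sum_{j>s}z_j^{-2}\lesssim n^2/s$.

The norm $\gamma\mapsto(\sum_{j>s}\gamma_j^4/z_j^2)^{1/4}$ has mean at most $C(n^2/s)^{1/4}$ and Lipschitz constant at most $C\sqrt{n/s}$. Gaussian concentration gives the last claim. ∎

**Lemma B.2 (Quadratic forms).** *Let $G$ be a standard Gaussian matrix, and let $O$ be Haar distributed on $\mathsf O(N)$ with $N\ge2$. Fix a vector $f$ and matrices $J$, $B$, $\Omega=\Omega^\top$ of compatible sizes. For $t\ge1$ put $b=\|B\|_F+\sqrt t\|B\|$. Each of the following holds with probability at least $1-e^{-t}$:*

1. $\|JGB\|\lesssim\|J\|_F\|B\|+\|J\|b$;
2. $\|B^\top(G^\top\Omega G-\operatorname{Tr}\Omega\cdot I)B\|\lesssim\|\Omega\|_F\|B\|b+\|\Omega\|b^2$;
3. $\sqrt N\,\|B^\top O^\top f\|\lesssim\|f\|b$;
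4. $N\|B^\top O^\top\Omega OB\|\lesssim|\operatorname{Tr}\Omega|\,\|B\|^2+\|\Omega\|_F\|B\|b+\|\Omega\|b^2$.

*Proof.* By Markov's inequality it suffices to bound $L^t$ norms. Claim 1 is Chevet's inequality combined with Gaussian concentration.

For claim 2, let $\tilde G$ be an independent copy of $G$. Then
$$G^\top\Omega G-\operatorname{Tr}\Omega\cdot I=\mathbb E_{\tilde G}\,(G+\tilde G)^\top\Omega(G-\tilde G).$$
The matrices $(G\pm\tilde G)/\sqrt2$ are independent and standard. By Jensen's inequality it remains to bound $\|J\tilde GB\|$ with $J=B^\top G^\top\Omega$. Apply claim 1 conditionally on $G$. In $L^t$ we have $\|J\|_F\lesssim\|\Omega\|_Fb$ by concentration, and $\|J\|\lesssim\|\Omega\|_F\|B\|+\|\Omega\|b$ by claim 1.

Claims 3 and 4 follow by a Gaussian comparison in the manner of Tropp (2012). For claim 3, multiply the uniform vector $O^\top f/\|f\|$ by an independent $\chi_N$ variable, and use Jensen's inequality and claim 1.

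For claim 4, subtract $(\operatorname{Tr}\Omega/N)I$ to reduce to traceless $\Omega$. Write an $N\times N$ Gaussian matrix as $G=OW$, where $W=(G^\top G)^{1/2}$ is independent of $O$. The map $S\mapsto\mathbb E[WSW]$ on symmetric matrices is self-adjoint and commutes with orthogonal conjugation. It therefore acts as a scalar $\alpha$ on the irreducible subspace of traceless matrices. Computing the trace of this map gives
$$\alpha\Big(\tfrac{N(N+1)}2-1\Big)=\mathbb E\Big[\tfrac12(\operatorname{Tr}W)^2+\big(\tfrac12-\tfrac1N\big)\operatorname{Tr}W^2\Big].$$
Since $\operatorname{Tr}W\ge\|G\|_F^2/\|G\|$, the right side is $\gtrsim N^3$, so $\alpha\gtrsim N$. Now $O^\top\Omega O=\alpha^{-1}\mathbb E[G^\top\Omega G\mid O]$. Jensen's inequality and claim 2 finish the proof. ∎

**Lemma B.3 (Hitting a convex set).** *Let $\Gamma\in\mathbb R^{N\times p}$, $\gamma\in\mathbb R^N$ and $g\in\mathbb R^p$ be independent and standard Gaussian. For compact convex $\mathcal C\subset\mathbb R^N$,*
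$$\mathbb P\big(\Gamma x\notin\mathcal C\text{ for all }\|x\|\le1\big)\le2\,\mathbb P\big(\operatorname{dist}(\gamma,\mathcal C)\ge\|g\|\big).$$

*Proof.* We may assume $\mathcal C\neq\emptyset$. Gordon's min-max inequality (Thrampoulidis et al., 2015) states that, for continuous $\psi$,
$$\mathbb P\Big(\min_{\|a\|=1}\max_{\|x\|=1}\big[a^\top\Gamma x+\psi(a)\big]<0\Big)\le2\,\mathbb P\Big(\min_{\|a\|=1}\big[a^\top\gamma+\|g\|+\psi(a)\big]\le0\Big).$$
Take $\psi(a)=-\min_{h\in\mathcal C}a^\top h$. By strict separation, the event in the lemma implies the event on the left. On the right, $a^\top\gamma+\psi(a)\ge-\operatorname{dist}(\gamma,\mathcal C)$. ∎

## C Analysis of Recovery

Let $n=d+k$ with $k\le d$ unless stated otherwise. Put $T=\{\lfloor k/2\rfloor+1,\dots,n\}$. We condition on $z$ in the event of Lemma B.1 for $s=\lfloor k/2\rfloor$.

### C.1 Cancelling a residual

**Proposition C.1.** *Fix $r\in\mathbb R^d$ and a matrix $B$ with $d-1$ rows, $\|B\|\le1$ and $\|B\|_F^2\le k$. W.h.p. over the rows $G_T$, there is $\lambda$ supported on $T$ with*
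$$X^\top(\lambda z)=r,\qquad \|B^\top G^\top\Lambda GB\|\lesssim\|r\|\sqrt{d/k},\qquad\|\lambda\|\lesssim\|r\|\sqrt d/k.$$

*Proof.* Throughout, sample indices range over $T$. By homogeneity, assume $\|r\|=\sqrt{dk}/L$, where $L$ is a large universal constant fixed in Step 2. The constants in Steps 1 and 2 do not depend on $L$.

Rotate $e_1^\perp$ so that $r\in\operatorname{span}(e_1,e_2)$, and write $G=[u,G']$ with first column $u$. Let $\mathcal K=\ker G'^\top$, which has dimension $k'=\lceil k/2\rceil+2$. We need $\xi\in\mathcal K$ with
$$\langle z,\xi\rangle=r_1,\qquad\langle u,\xi\rangle=r_2.\tag{4}$$

By left rotation invariance, we may generate $G'$ as follows. Draw a standard Gaussian $\Gamma\in\mathbb R^{T\times k'}$, let $\mathcal K$ be its range, and choose an orthonormal basis $U$ of $\mathcal K^\perp$. Set
$$G'=UOR,\tag{5}$$
where $O$ is Haar on $\mathsf O(d-2)$ and $R$ has the law of $(G'^\top G')^{1/2}$. The objects $u,\Gamma,O,R$ are independent.

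**Step 1: solving the two equations.** Let $F=\operatorname{span}(z,u)$. Consider the $2\times2$ matrices
$$d^{-1}[z,u]^\top[z,u]\qquad\text{and}\qquad d^{-1}[z,u]^\top[\mathbf 1,\operatorname{sign}u].$$
W.h.p. their diagonal entries lie in $[c,C]$ and their off-diagonal entries are at most $c/2$ in absolute value. This has two consequences.

- Equation (4) is equivalent to $\Pi_F\xi=\xi_F$, for some $\xi_F\in F$ with $\|\xi_F\|\lesssim\|r\|/\sqrt d=\sqrt k/L$.
- Each $f\in F$ equals $\Pi_F\bar f$ for some $\bar f\in\operatorname{span}(\mathbf 1,\operatorname{sign}u)$ with $\|\bar f\|_\infty\lesssim\|f\|/\sqrt d$.

W.h.p. both singular values of $\Pi_F\Gamma:\mathbb R^{k'}\to F$ are $\gtrsim\sqrt k$. The least-norm solution $x_0$ of $\Pi_F\Gamma x_0=\xi_F$ then has $\|x_0\|\le1$ when $L$ is large.

Let $E=\ker(\Pi_F\Gamma)$, so that $\dim E\ge k/2$ and $x_0\perp E$. For every $x'\in E$, the vector
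$$\Gamma(x_0+x')=\xi_F+\gamma_0+\Gamma'x',\qquad\gamma_0=\Pi_{F^\perp}\Gamma x_0,\quad\Gamma'=\Pi_{F^\perp}\Gamma|_E,$$
lies in $\mathcal K$ and satisfies (4). Given $u$ and $\Pi_F\Gamma$, the map $\Gamma':E\to F^\perp$ is standard Gaussian and independent of $\gamma_0\sim\mathcal N(0,\|x_0\|^2\Pi_{F^\perp})$.

**Step 2: choosing a bounded solution.** Define
$$\mathcal B=\{\xi:|\xi_i|\le Lz_id/k\text{ for all }i\},\qquad\mathcal C=\{h\in F^\perp:\xi_F+\gamma_0+h\in2\mathcal B\}.$$
Let $\gamma$ be an independent standard Gaussian vector in $F^\perp$. Write $\gamma_0+\gamma=\zeta+\Delta$, where $\zeta$ is the nearest point of $\mathcal B$.

The coordinates of $\gamma_0+\gamma$ have variance at most two. Using $\max(|x|-a,0)\le x^2/(4a)$ and Lemma B.1,
$$\mathbb E\|\Delta\|^2\lesssim\frac{k^2}{L^2d^2}\sum_iz_i^{-2}\lesssim\frac k{L^2}.$$
Distance to $\mathcal B$ is 1-Lipschitz, so $\|\Delta\|\lesssim\sqrt k/L$ with probability at least $1-e^{-ck/L^2}$.

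Put $f=\xi_F+\Pi_F\Delta=\xi_F-\Pi_F\zeta$. Then $\Pi_F(\zeta+\bar f)=\xi_F$. Also $\bar f\in\mathcal B$ for large $L$, because $\|\bar f\|_\infty\lesssim1/L$ and $z_id/k\gtrsim1$. Hence $h=\zeta+\bar f-\xi_F-\gamma_0$ belongs to $\mathcal C$, and
$$\|\gamma-h\|=\|\Delta+\xi_F-\bar f\|\lesssim\sqrt k/L.$$

Fix $L$ so that this distance is at most $\sqrt k/2$. A standard Gaussian vector in $E$ has larger norm w.h.p. Apply Lemma B.3 conditionally on $\gamma_0$ and average. W.h.p. there is $x'\in E$ with $\|x'\|\le1$ and $\Gamma'x'\in\mathcal C$. Take the one of least norm, and set
$$x=x_0+x',\qquad\xi=\Gamma x,\qquad\lambda=\xi/z.$$
Then $X^\top\xi=r$, $\|x\|\le2$ and $\|\lambda\|_\infty\lesssim d/k$. Moreover, $\lambda$ depends only on $(z,u,\Gamma)$.

**Step 3: norms of the multipliers.** Lemma B.2(1) gives $\|J\Gamma\|\lesssim\|J\|_F+\sqrt k\|J\|$ w.h.p., for each $J$ that depends only on $(z,u)$. Lemma B.1 gives, w.h.p.,
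$$\|1/z\|+\|u^2/z\|\lesssim d/\sqrt k,\qquad\|1/z\|_\infty\lesssim d/k.$$
Taking $J=\operatorname{diag}(1/z)$, $J=(1/z)^\top$ and $J=(u^2/z)^\top$ yields
$$\|\lambda\|\lesssim d/\sqrt k,\qquad\Big|\sum_i\lambda_i\Big|\lesssim d,\qquad\Big|\sum_i\lambda_iu_i^2\Big|\lesssim d.\tag{6}$$

We also claim that $\|\lambda u\|\lesssim d/\sqrt k$. On the indices with $|u_i|\le z_id/k$, take $J=\operatorname{diag}(u_i/z_i)$. It satisfies $\|J\|\le d/k$ and $\|J\|_F^2\le\|1/z\|\,\|u^2/z\|\lesssim d^2/k$. On the remaining indices,
$$\sum\lambda_i^2u_i^2\le\|\lambda\|_\infty^2(k/d)^2\|u^2/z\|^2\lesssim d^2/k.$$

**Step 4: the quadratic form.** Let $B'$ be $B$ without its first row, and put $\tilde B=RB'$ and $\Omega=U^\top\Lambda U$. By (5) and $\|B\|\le1$,
$$\|B^\top G^\top\Lambda GB\|\le\Big|\sum_i\lambda_iu_i^2\Big|+2\|\tilde B^\top O^\top U^\top(\lambda u)\|+\|\tilde B^\top O^\top\Omega O\tilde B\|.$$
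W.h.p. $\|R\|\lesssim\sqrt d$, so $\|\tilde B\|\lesssim\sqrt d$ and $\|\tilde B\|_F\lesssim\sqrt{dk}$. Furthermore,
$$\|\Omega\|\lesssim d/k,\qquad\|\Omega\|_F\lesssim d/\sqrt k,\qquad|\operatorname{Tr}\Omega|\le\Big|\sum_i\lambda_i\Big|+k'\|\lambda\|_\infty\lesssim d.$$

The rotation $O$ is independent of $\tilde B$, $\Omega$ and $U^\top(\lambda u)$. By (6) and Lemma B.2(3, 4) with $t=k$, all three terms are $O(d)$ w.h.p. Since $d=L\|r\|\sqrt{d/k}$, the claimed bounds follow. ∎

### C.2 Proof of Theorem 4.1

Assume first that $C_2k_\star\le k\le d$. Let $\ell=\lceil\eta k\rceil$ and $S=\{1,\dots,\ell\}$. We choose the universal constant $\eta$ small, and then $C_2$ large. The sets $S$ and $T$ are disjoint. Define
$$\chi=\ell^{3/2}/\sqrt d,\qquad P=I+\sqrt{\ell/d}\,A,\qquad Y_1=\chi A+X_S^\top X_S.$$
A subscript $\perp$ denotes compression to $e_1^\perp$.

**Step 1: curvature.** Put $B=P_\perp^{-1/2}$, so that $\|B\|\le1$. Eigenvalue interlacing and $\ell\ge k_\star$ give $\|B\|_F^2\le D(\ell)\le k_\star$.

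Apply Lemma B.2(2) with $\Omega=I_\ell$ and $t$ a small multiple of $\ell$. When $k_\star/\ell$ is small enough, we obtain w.h.p.
$$\|B^\top(G_S^\top G_S-\ell I)B\|\le\ell/2.$$
Since $\chi A+\ell I=\ell P$, this gives $(Y_1)_\perp\succeq(\ell/2)P_\perp$.

**Step 2: the residual.** Let $r=-Y_1e_1$. Lemma B.1 gives $\|z_S\|\lesssim\ell^{3/2}/d$ w.h.p., and therefore
$$\|r\|\le\chi+\|z_S\|^2+\|G_S^\top z_S\|\lesssim\chi.$$

**Step 3: the correction.** Given $z$, the vector $r$ is independent of $G_T$. Take $\lambda$ from Proposition C.1 and set $Y=Y_1+X^\top\Lambda X$. Then $Ye_1=0$, and for small enough $\eta$,
$$Y_\perp\succeq\Big(\frac\ell2-C\ell\sqrt{\ell/k}\Big)P_\perp\succeq\frac\ell4I.\tag{7}$$
Lemma 3.2(1) gives success.

**Step 4: larger samples.** Candès and Li (2014) prove that there is a universal $C_0\ge2$ with the following property. For $n\ge C_0d$ standard Gaussian inputs, the feasible set of (2) is $\{e_1e_1^\top\}$ with probability at least $1-Ce^{-cn}$.

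Set $C_1=C_0C_2$. In the remaining range $d<k<C_0d$ we have $C_2k_\star\le d$, so Steps 1–3 apply to $2d$ of the original samples. ∎

### C.3 Proof of Proposition 4.4

The normalization in Lemma 3.1 rescales $\sigma$ and the error by the same factor, so we work in whitened coordinates. Put $\Delta=\hat M-e_1e_1^\top$ and $H=\hat M_\perp\succeq0$. The target is feasible, so
$$\langle A,\Delta\rangle\le0,\qquad\|(x_i^\top\Delta x_i)_i\|\le2\sigma.$$

The full multiplier vector of the certificate (7) has norm at most $\sqrt\ell+C\chi\sqrt d/k\lesssim\sqrt k$. Thus
$$\tfrac\ell4\operatorname{Tr}H\le\langle Y,\Delta\rangle\lesssim\sigma\sqrt k,$$
which gives $\operatorname{Tr}H\lesssim\sigma/\sqrt k$.

Write $\Delta=\tfrac12(e_1a^\top+ae_1^\top)+\operatorname{diag}(0,H)$. Then $x_i^\top\Delta x_i=z_i\,x_i^\top a+(GHG^\top)_{ii}$, so w.h.p.
$$\|\operatorname{diag}(z)Xa\|\le2\sigma+\|G\|^2\operatorname{Tr}H\lesssim\sigma d/\sqrt k.$$

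For an $N\times d$ standard Gaussian matrix, Rudelson and Vershynin (2009) prove
$$\mathbb P\big(s_{\min}\le\varepsilon(\sqrt N-\sqrt{d-1})\big)\le(C\varepsilon)^{N-d+1}+e^{-cN}.$$
By left invariance, the singular values of $X_T$ are distributed as those of such a matrix with $N=|T|$ and first column rescaled to length $\|z_T\|\asymp\sqrt d$. Hence $s_{\min}(X_T)\gtrsim k/\sqrt d$ w.h.p.

Since $z_i\gtrsim k/d$ on $T$, we get $\|a\|\lesssim\sigma(d/k)^{5/2}$. Finally, $\|\Delta\|_F\le\|a\|+\operatorname{Tr}H$. ∎

## D Analysis of Failure

**Proof of Theorem 4.2.** If $n<d$, the vectors $x_1,\dots,x_n,Ae_1$ are almost surely linearly independent. Then (3) forces $(\chi,\lambda)=0$, and Lemma 3.2(2) gives failure.

For the main claim, monotonicity lets us take $n=d+k$ with $k=\lfloor c_1k_\star\rfloor$. Put $s=1000k$ and $S=\{1,\dots,s\}$. For small $c_1$ we have $s\le n/4$. The constants in the inequalities below do not depend on $c_1$.

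Rotate $e_1^\perp$ so that $Ae_1\in\operatorname{span}(e_1,e_2)$, and write $X=[z,u,G']$. The kernel $\mathcal K=\ker G'^\top$ is a uniformly random subspace of dimension $k+2$, independent of $(z,u)$.

Suppose that $(\chi,\lambda)$ is as in Lemma 3.2(2). By (3), $\xi=\lambda z$ lies in $\mathcal K$. It is nonzero, since $\xi=0$ would force $\chi=0$. Normalize so that $\|\xi\|=\sqrt n$. We reach a contradiction on events that hold w.h.p. and do not depend on $(\chi,\lambda)$.

**Step 1: the weight of the objective.** By (3), $\|Ae_1\|=1$ and Lemma B.2(3),
$$\chi=-\langle\xi,XAe_1\rangle\le\sqrt n\,\big(\|\Pi_{\mathcal K}z\|+\|\Pi_{\mathcal K}u\|\big)\lesssim\sqrt{dk}.\tag{8}$$

**Step 2: negative multipliers on the small labels.** Represent $\mathcal K$ as the range of a standard Gaussian $\Gamma\in\mathbb R^{n\times(k+2)}$, and set
$$Z=\min_{\|x\|=1}\sum_{i\in S}\big((\Gamma x)_i\big)_-.$$
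Symmetrization and the contraction principle give
$$\mathbb EZ\ge s/\sqrt{2\pi}-2\sqrt{s(k+2)}\ge0.3s.$$
The variable $Z$ is $\sqrt s$-Lipschitz in $\Gamma$, so $Z\ge s/5$ w.h.p.

Also $\|\Gamma\|\le3\sqrt n$ w.h.p., so $\xi=\Gamma x$ with $\|x\|\ge1/3$. Thus $\sum_{i\in S}(\xi_i)_-\ge s/15$. Lemma B.1 gives $z_i\lesssim s/d$ on $S$, and therefore
$$\sum_{i\in S}(\lambda_i)_-\gtrsim d.\tag{9}$$

**Step 3: test vectors.** Let $P'$ be the compression of $I+\sqrt{k/d}\,A$ to the last $d-2$ coordinates. By interlacing and $k\le k_\star$,
$$D':=\operatorname{Tr}P'^{-1}\ge D(k)-2\ge k_\star/2.$$
Let $\Sigma=G'_SP'^{-1}(G'_S)^\top$. Lemma B.2(2), with $\Omega=P'^{-1}$, $B=I_s$ and $t=s$, gives $\|\Sigma-D'I\|\lesssim\sqrt{D's}+s$. Hence $\Sigma\succeq(k_\star/4)I$ for small $c_1$.

For $i\in S$, define $v_i=P'^{-1}(G'_S)^\top\Sigma^{-1}e_i$, viewed in $\mathbb R^d$ with first two coordinates zero. Then $x_j^\top v_i=\mathbf 1_{\{i=j\}}$ for $j\in S$, and $v_i^\top P'v_i=(\Sigma^{-1})_{ii}\le4/k_\star$. Together with (8), this gives
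$$\|v_i\|^2\le4/k_\star,\qquad\chi\,v_i^\top Av_i\lesssim d/k_\star.\tag{10}$$

**Step 4: the other samples.** Fix $i\in S$. Define $h,f\in\mathbb R^n$ to vanish on $S$, with
$$h_j=x_j^\top v_i,\qquad f_j=h_j^2/z_j\qquad(j\notin S).$$
Positivity of $Y$ gives
$$0\le v_i^\top Yv_i=\chi\,v_i^\top Av_i+\lambda_i+\langle\xi,f\rangle.\tag{11}$$

Given $(z,G'_S)$, the $h_j$ with $j\notin S$ are independent $\mathcal N(0,\|v_i\|^2)$ variables. By concentration of the norm and Lemma B.1, w.h.p.
$$\|h\|\gtrsim\|v_i\|\sqrt d,\qquad\|f\|\lesssim\|v_i\|^2d/\sqrt s.$$

Write $f=\alpha h+f^\perp$ with $f^\perp\perp h$. Since $\xi\perp G'v_i$, we have $\langle\xi,h\rangle=-\lambda_iz_i$. Moreover,
$$|\alpha|z_i\le z_i\|f\|/\|h\|\lesssim\|v_i\|\sqrt{s/d},$$
which is at most $1/2$ for large $k_\star$.

Now condition also on $h$, which fixes $f^\perp$. The conditional law of $G'$, and hence of $\mathcal K$, is invariant under rotations of $\mathbb R^{S^c}\cap h^\perp$. This subspace contains $f^\perp$ and has dimension at least $n/2$. So $\|\Pi_{\mathcal K}f^\perp\|$ keeps its law if $f^\perp$ is rotated by an independent Haar rotation of the subspace. Lemma B.2(3) then gives, w.h.p.,
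$$|\langle\xi,f^\perp\rangle|\le\sqrt n\,\|\Pi_{\mathcal K}f^\perp\|\lesssim\sqrt k\,\|f\|\lesssim d/k_\star.$$

**Step 5: conclusion.** Insert (10) and Step 4 into (11):
$$\lambda_i(1-\alpha z_i)\ge-Cd/k_\star.$$
Hence $(\lambda_i)_-\lesssim d/k_\star$. By a union bound, this holds w.h.p. for all $i\in S$ at once. Comparing with (9) gives $d\lesssim sd/k_\star$, that is, $k\gtrsim k_\star$. This is a contradiction for small enough $c_1$. ∎

## E Proofs of the Corollaries

Since $D$ is decreasing, $k_\star$ lies between $k_0$ and $D(k_0)$ for every $k_0>0$. In particular, $D(k_0)\asymp k_0$ implies $k_\star\asymp k_0$.

**Proof of Corollary 4.3.** For $0<t\le1$ we have $\mathrm{df}(\tau)\le\mathrm{df}(t\tau)\le\mathrm{df}(\tau)/t$. Taking $t=\sqrt{k_\star/d}$ gives
$$\frac{\mathrm{df}(\tau)}d\le\frac{k_\star}d\le\Big(\frac{\mathrm{df}(\tau)}d\Big)^{2/3}.$$
Apply Theorems 4.1 and 4.2. ∎

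**Proof of Corollary 4.5.** We have $\tau^2\asymp\sum_jj^{-\beta-a}\big/\sum_jj^{\beta-a}$.

If $a=0$ and $\beta<1$, then $\tau\asymp d^{-\beta}=q_d$, so $\mathrm{df}(\tau)\asymp d$. If $a=0$ and $\beta=1$, then $\tau d\asymp\sqrt{\log d}$, so $\mathrm{df}(\tau)\le\log(1+\tau d)/\tau=o(d)$. The preceding display settles both cases.

If $\beta>1$, then $\mathrm{df}(t)\asymp\min(d,t^{-1/\beta})$ for $t\le1$. Also $\tau^{-2}\asymp d^{\max(\beta+1-a,0)}$ when $a\ne\beta+1$. Put $k_0=(d/\tau^2)^{1/(2\beta+1)}$. Then $1\le k_0\lesssim d$ and $\tau\sqrt{k_0/d}=k_0^{-\beta}$, so $D(k_0)\asymp k_0$. ∎

**Proof of Corollary 4.6.** Here
$$\tau^2=\frac{1+\theta\rho}{1-\rho+\rho/(1+\theta)},\qquad1\le\tau\le2d.$$
For $k_0=d\tau^{-2/3}$ we get $D(k_0)=(d-1)/(1+\tau^{2/3})+O(1)\asymp k_0$. In the three cases, $\tau$ has order $1$, $\sqrt\theta$ and $\theta$. ∎

**Proof of Corollary 4.7.** The feasible set of (2) does not involve $A$, so we may take $Q=I$. Then $k_\star\ge\mathrm{df}(1)=d/2$. By Theorem 4.2, with the stated probability the target is not a minimizer, so another feasible matrix exists. ∎
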